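# Minimax risk and maxisets of convex classes in a heteroscedastic white noise model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the estimation, under $\mathbb L^p$ risk, of a function observed in Gaussian white noise with an arbitrary variance function. For every convex class, we bound the minimax risk above and below by a single sequence of entropy numbers. The bounds agree up to a logarithmic factor when the class has polynomial entropy, and up to a constant when the dyadic terms of the sequence decay geometrically away from their maximum. No basis and no Muckenhoupt condition are needed. We deduce which Banach function spaces can lie in a maxiset, and we show that a thresholding-type procedure is near optimal over each of them. The main theorem extends to all Gaussian linear models, to all norms and to density estimation.

*Keywords:* minimax, maxiset, heteroscedastic Gaussian noise, entropy numbers, chaining.

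*Primary:* 62G05, 62C20. *Secondary:* 62G20, 41A46.

## 1 Introduction

Suppose that we observe
$$dY_t=f(t)\,dt+\frac1{\sqrt n}\,v(t)\,dW_t,\qquad t\in[0,1],\tag{1}$$
where $W$ is a Brownian motion and $v$ is a known, positive, measurable function. For $1\le p\le\infty$, the minimax risk over a class $K$ is
$$R_n(K)=\inf_{\hat f}\ \sup_{f\in K}\mathbb E_f\|\hat f-f\|_p .$$
Two norms are involved. The error is measured in $\mathbb L^p$, whereas the data separate functions according to $\|f\|_{\mathbb H}=\|f/v\|_2$.

When the two norms coincide, metric entropy gives the minimax rate: see Le Cam (1973), Birgé (1983), Yang and Barron (1999) and, for all bounded convex sets, Neykov (2023). When only one linear functional is estimated over a convex class, the rate is a modulus of continuity (Donoho and Liu (1991), Donoho (1994)).

For two unrelated norms, the results known to us require special structure. They cover Besov balls (Donoho et al. (1995)), unitarily invariant matrix norms (Ma and Wu (2015)), and classes and norms defined by quadratic or spectral constraints (Juditsky and Nemirovski (2020)). For spatially inhomogeneous data, see Gaïffas (2009) and Antoniadis, Pensky and Sapatinas (2014).

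In model (1), Chesneau (2005) showed that an unbounded $v$ can destroy the usual rate $n^{-s/(1+2s)}$ over Besov balls. His Question 3.2 asks for function spaces over which this rate survives. He gave one family of such spaces, built on the warped wavelets of Kerkyacharian and Picard (2004) under a Muckenhoupt condition, and placed it in the maxiset of a hard thresholding procedure.

Here we ask for all such spaces and, more generally, for the minimax rate of every convex class. The study has two parts.

In the first part, we intersect $K$ with a ball of $\mathbb H$ of radius $\sqrt{k/n}$, and we call $\varepsilon_k$ the $\mathbb L^p$ precision with which this set can be described by fewer than $k$ bits. For every convex class, every $v$ and every $p$, we prove
$$\frac1{32}\sup_{k\ge1}\varepsilon_k\ \le\ R_n(K)\ \le\ 56\Big(\sum_{j\ge0}\varepsilon_{2^j}^{2/3}\Big)^{3/2}.\tag{2}$$
The lower bound is Fano's method. The upper bound is the main contribution, and it shows that this method gives the right exponent for every convex class of polynomial entropy. For symmetric classes and $p<\infty$, the power $2/3$ improves to $\min(p,2)$, which is best possible.

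In the second part, we turn to maxisets. Up to a logarithmic factor in the rate, a Banach function space of polynomial entropy lies in a maxiset of rate $n^{-\alpha}$ if and only if its unit ball satisfies $\sup_k\varepsilon_k=O(n^{-\alpha})$. We also give an exact criterion for several rates to be attained by one procedure. All procedures are obtained by existence arguments, and we make no claim about computing them.

Section 2 presents the tools. Sections 3 and 4 treat convex and symmetric classes respectively, Section 5 treats maxisets, and Section 6 treats other models. The remaining proofs are in Section 7.

## 2 Information norm, entropy numbers and convex classes

### 2.1 The information norm

Let $\mathbb H$ be the Hilbert space with inner product $\langle f,g\rangle=\int fg\,v^{-2}$, and let $B(g,\delta)$ denote its closed balls. For $f\in\mathbb H$, observing (1) means observing
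$$Y(\psi)=\langle\psi,f\rangle+n^{-1/2}\int_0^1\psi v^{-1}\,dW,\qquad\psi\in\mathbb H .$$
We write $(f,g)=n\langle f,g\rangle$ and $|f|=\sqrt n\,\|f\|_{\mathbb H}$.

The laws $\mathbb P_f$ are equivalent, and the Kullback divergence between $\mathbb P_f$ and $\mathbb P_g$ is $|f-g|^2/2$. If $f$ ranges over a finite-dimensional subspace $V$, a sufficient statistic is $f+\xi$, where $\xi$ is standard Gaussian in $(V,|\cdot|)$. Estimators may be randomized. In particular, by adding independent noise we can split $Y$ into $m$ independent copies of (1) with $n/m$ in place of $n$.

### 2.2 Entropy numbers

A *class* is a nonempty subset of $\mathbb H\cap\mathbb L^p$ which is totally bounded in $\mathbb L^p$.

**Definition 2.1.** For an integer $k\ge1$, let $e_k(A)$ be the infimum of the $\varepsilon$ such that $A$ is a union of at most $2^{k-1}$ sets of $\mathbb L^p$ diameter at most $\varepsilon$. For a class $K$, put
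$$\varepsilon_k=\varepsilon_k(K,n)=\sup_{g\in K}\ e_k\Big(K\cap B\big(g,\sqrt{k/n}\big)\Big).$$
We say that $K$ has *polynomial entropy* if $e_k(K)=O(k^{-b})$ for some $b>0$.

For a finite set $A$, the infimum defining $e_k(A)$ is attained.

### 2.3 Two standard lemmas

Given a finitely supported prior $\Pi$ on $K$, draw $F$ from $\Pi$ and $Y$ from $\mathbb P_F$. Then draw $F'$ from the posterior, independently of $F$ given $Y$. The pairs $(F,Y)$ and $(F',Y)$ have the same law.

**Lemma 2.1.** *Let $K$ be a convex class.*

1. *We have $R_n(K)\le\sup_\Pi\mathbb E\|F-F'\|_p$.*
2. *For $m\ge1$, we have $R_{n/m}(K)\le\sqrt m\,R_n(K)$.*
3. *For $1\le q<\infty$, we have $\inf_{\hat f}\sup_{f\in K}(\mathbb E_f\|\hat f-f\|_p^q)^{1/q}\le C_qR_n(K)$.*

By the last point, our results also apply to the risk $\mathbb E_f\|\hat f-f\|_p^p$.

Below, $H$ and $I$ denote Shannon entropy and mutual information, with natural logarithms. A random vector $X$ is *$\sigma^2$-subgaussian* if $\mathbb Ee^{(\lambda,X-\mathbb EX)}\le e^{\sigma^2|\lambda|^2/2}$ for all $\lambda$.

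**Lemma 2.2.** *Let $Z$ take finitely many values.*

1. *If $X$ is $\sigma^2$-subgaussian conditionally on a random vector $G$, then*
$$\mathbb E\big|\mathbb E[X\mid Z,G]-\mathbb E[X\mid G]\big|^2\le2\sigma^2I(Z;X\mid G).$$
2. *If $\ell$ is a random positive integer with $\mathbb E\ell\le2$, then $H(\ell)\le2\ln2$.*

Both lemmas are proved in the Appendix. The letters $c,C$ stand for positive constants which may change between occurrences.

## 3 Minimax study over convex classes

Our main result is the following.

**Theorem 3.1.** *Let $1\le p\le\infty$, let $v$ be any variance function and let $K$ be a convex class. For all $n$ and all integers $J\ge1$,*
$$\frac1{32}\sup_{k\ge1}\varepsilon_k\ \le\ R_n(K)\ \le\ 2e_{2^J}(K)+56\Big(\sum_{j=0}^{J-1}\varepsilon_{2^j}^{2/3}\Big)^{3/2}.\tag{3}$$
*If $K$ has polynomial entropy, then $R_n(K)\le C(\ln n)^{3/2}\sup_k\varepsilon_k$ for $n\ge2$, with $C$ independent of $n$.*

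Letting $J\to\infty$ gives (2).

### 3.1 Proof of Theorem 3.1: upper bound and lower bound

#### 3.1.1 Upper bound

We describe the pair $(F,F')$ by shorter and shorter messages while revealing the data gradually. A message of $k$ bits moves the posterior mean by about $\sqrt{k/n}$ in $\mathbb H$. The moved mean stays in $K$ by convexity, so it can be encoded again with half as many bits, at an $\mathbb L^p$ cost of order $\varepsilon_{k/2}$.

The argument borrows from three sources. Lemma 2.2(1) is the bias bound of Russo and Zou (2016). The choice of a good time by the chain rule follows Yang and Barron (1999) and Montanari (2008). Mutual information was chained, for another purpose, by Asadi, Abbe and Verdú (2018).

By Lemma 2.1, it suffices to bound $\mathbb E\|F-F'\|_p$ for a fixed finitely supported prior. Let $V$ be the span of its support, and let $D$ be the diameter of the support for $|\cdot|$. Fix an integer $M\ge\max(1,D^2)$ and replace the observation by
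$$Y_i=F+\sqrt M\,\xi_i,\qquad i=1,\dots,M,$$
where the $\xi_i$ are independent standard Gaussian vectors of $V$, independent of $F$. The average of the $Y_i$ is sufficient and has the form $F+\xi$, so the law of $(F,F')$ is unchanged. Put
$$Y^i=(Y_1,\dots,Y_i),\qquad g_i=\mathbb E[F\mid Y^i]=\mathbb E[F'\mid Y^i].$$

**Lemma 3.1.** *Let $Z$ take finitely many values and depend in any way on $(F,F',Y^M)$. Then*
$$\sum_{i=0}^{M-1}\mathbb E\big|\mathbb E[F\mid Z,Y^i]-g_i\big|^2\le12\,M\,H(Z),$$
*and the same holds with $F'$ in place of $F$.*

*Proof of Lemma 3.1.* Since $F=Y_{i+1}-\sqrt M\xi_{i+1}$, we have
$$\mathbb E[F\mid Z,Y^i]-g_i=\big(\mathbb E[Y_{i+1}\mid Z,Y^i]-\mathbb E[Y_{i+1}\mid Y^i]\big)-\sqrt M\,\mathbb E[\xi_{i+1}\mid Z,Y^i].$$
Given $Y^i$, the vector $F$ is $D^2/4$-subgaussian by Hoeffding's lemma, so $Y_{i+1}$ is $2M$-subgaussian. By Lemma 2.2, the first term has second moment at most $4M\,I(Z;Y_{i+1}\mid Y^i)$.

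Given $(F,Y^i)$, the vector $\xi_{i+1}$ is standard Gaussian. Jensen's inequality and Lemma 2.2 give
$$\mathbb E\big|\mathbb E[\xi_{i+1}\mid Z,Y^i]\big|^2\le\mathbb E\big|\mathbb E[\xi_{i+1}\mid Z,F,Y^i]\big|^2\le2I(Z;Y_{i+1}\mid F,Y^i).$$
By the chain rule, the sum in the lemma is at most
$$8M\,I(Z;Y^M)+4M\,I(Z;Y^M\mid F)\le12M\,H(Z).$$
Only the joint law of $(F,Y^M)$ was used, so the argument applies to $F'$. □

Fix positive numbers $\tau_0,\dots,\tau_{J-1}$ with sum 1. By downward induction on $j=J,\dots,1$, we construct finitely valued variables $Z_j$ and deterministic times $i_j$ such that
$$H(Z_j)\le4\cdot2^j,\qquad i_j\le M\sum_{j\le l<J}\tau_l .\tag{4}$$
We follow the quantity
$$\Psi_j=\mathbb E\,\big\|\mathbb E[F-F'\mid Z_j,Y^{i_j}]\big\|_p .$$

*Initial step.* Partition the support of the prior into at most $2^{2^J-1}$ cells of $\mathbb L^p$ diameter at most $e_{2^J}(K)$. Let $Z_J$ record the cells of $F$ and $F'$, and put $i_J=0$. Then (4) holds. Since $\mathbb E[F\mid Z_J]$ lies in the convex hull of the cell of $F$, and likewise for $F'$,
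$$\mathbb E\|F-F'\|_p\le\Psi_J+2e_{2^J}(K).\tag{5}$$

*Choice of the time.* Let $0\le j<J$ and $k=2^j$, and suppose that $Z_{j+1}$ and $i_{j+1}$ are constructed. The interval $[i_{j+1},\,i_{j+1}+\tau_jM)$ contains at least $\tau_jM$ integers, all smaller than $M$. Since $H(Z_{j+1})\le8k$, Lemma 3.1 provides one of them, denoted $i_j$, for which
$$X=\mathbb E[F\mid Z_{j+1},Y^{i_j}],\qquad X'=\mathbb E[F'\mid Z_{j+1},Y^{i_j}],\qquad g=g_{i_j}$$
satisfy
$$\mathbb E|X-g|^2+\mathbb E|X'-g|^2\le192\,k/\tau_j.\tag{6}$$
The three vectors $X,X',g$ lie in the convex hull of the support of the prior, hence in $K$. As $i_j\ge i_{j+1}$, Jensen's inequality gives
$$\Psi_{j+1}\le\mathbb E\|X-X'\|_p.\tag{7}$$
Thus revealing more data has no cost.

*Choice of the message.* Put
$$\Lambda=\frac{14}{\sqrt{\tau_j}},\qquad \ell=\max\Big(1,\Big\lceil\frac{|X-g|}{\Lambda\sqrt k}\Big\rceil\Big),\qquad\tilde X=g+\frac{X-g}{\Lambda\ell}.$$
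The integer $\ell$ is bounded, and $\mathbb E\ell\le2$ by (6). By convexity, $\tilde X\in K\cap B(g,\sqrt{k/n})$.

Once $Y^{i_j}$ is fixed, $g$ is fixed and $\tilde X$ is a function of $Z_{j+1}$. By Definition 2.1, we can label the values of $Z_{j+1}$ by $\{1,\dots,2^{k-1}\}$ so that the values of $\tilde X$ sharing a label form a set of diameter at most $\varepsilon_k$. There are finitely many labellings, and we take the first suitable one, which makes the choice measurable in $Y^{i_j}$. Let $a$ be the label of $Z_{j+1}$. Define $\ell'$ and $a'$ from $X'$ in the same way.

If $j\ge1$, set $Z_j=(\ell,a,\ell',a')$. Lemma 2.2 gives $H(Z_j)\le2(k+1)\ln2\le4k$, so (4) holds.

Since $Z_j$ is a function of $(Z_{j+1},Y^{i_j})$, we have $\mathbb E[F\mid Z_j,Y^{i_j}]=\mathbb E[X\mid Z_j,Y^{i_j}]$. Given $(Z_j,Y^{i_j})$, the vector $X$ lies in a set of diameter at most $\Lambda\ell\varepsilon_k$. Therefore
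$$\big\|X-\mathbb E[F\mid Z_j,Y^{i_j}]\big\|_p\le\Lambda\ell\varepsilon_k .$$
The same holds for $X'$ and $F'$, and (7) yields
$$\Psi_{j+1}\le\Psi_j+4\Lambda\varepsilon_k.\tag{8}$$

If $j=0$, then $\tilde X$ and $g$ both belong to $K\cap B(g,n^{-1/2})$, whose diameter is at most $\varepsilon_1$. Hence $\|X-g\|_p\le\Lambda\ell\varepsilon_1$, and likewise for $X'$. By (7), inequality (8) then holds with $\Psi_0=0$.

*Conclusion.* Summing (8) and using (5), we obtain
$$\mathbb E\|F-F'\|_p\le2e_{2^J}(K)+56\sum_{j<J}\frac{\varepsilon_{2^j}}{\sqrt{\tau_j}}.$$
Take $\tau_j$ proportional to $\varepsilon_{2^j}^{2/3}$, passing to a limit if some terms vanish. This gives the upper bound in (3).

Suppose now that $e_k(K)=O(k^{-b})$. Then some $J=O(\ln n)$ satisfies $e_{2^J}(K)\le n^{-1/2}$. Unless $K$ is a single point, it contains a segment, so $\varepsilon_1\ge cn^{-1/2}$. The last assertion of the theorem follows.

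#### 3.1.2 Lower bound

Let $0<\varepsilon<\varepsilon_k$ and $N=2^{k-1}+1$. For some $g\in K$, the set $K\cap B(g,\sqrt{k/n})$ contains points $u_1,\dots,u_N$ at mutual $\mathbb L^p$ distances greater than $\varepsilon/2$. Indeed, otherwise a maximal separated subset would give, for every $g$, a covering by $2^{k-1}$ sets of diameter at most $\varepsilon$.

The functions $f_i=(g+u_i)/2$ belong to $K$ and are more than $\varepsilon/4$ apart. The Kullback divergence of $\mathbb P_{f_i}$ from $\mathbb P_g$ is at most $k/8$.

Draw $i$ uniformly, and let $w$ be the probability that the point of $\{f_1,\dots,f_N\}$ nearest to a given estimator is the true one. If the data were drawn from $\mathbb P_g$, this probability would be $1/N$. The data processing inequality gives
$$w\ln(Nw)+(1-w)\ln\frac{1-w}{1-1/N}\le\frac k8 .$$
The left side increases with $w\ge1/N$. At $w=3/4$, it exceeds $0.13$ for $k=1$, $0.36$ for $k=2$, and $\frac34(k-1)\ln2-0.57$ for $k\ge3$. In each case it exceeds $k/8$, so $w<3/4$.

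Thus the error is at least $\varepsilon/8$ with probability at least $1/4$, and $R_n(K)\ge\varepsilon/32$. Theorem 3.1 is proved. □

**Remark 3.1.** If $p=2$ and $v=1$, then $\varepsilon_k\le2\sqrt{k/n}$. In this case (3) gives the classical bound $R_n(K)\le C\inf_k\big(e_k(K)+\sqrt{k/n}\big)$.

The two sides of (3) may differ, which raises the next question.

**Question 3.1.** *How precisely do the numbers $\varepsilon_k$ determine the minimax risk?*

We answer it for symmetric classes. Without symmetry, we do not know the best power.

## 4 Minimax study over symmetric classes

Put $p_*=\min(p,2)$ if $p<\infty$, and $p_*=1$ if $p=\infty$. Define
$$S_n(K)=\inf_{J\ge1}\Big\{e_{2^J}(K)+\Big(\sum_{j<J}\varepsilon_{2^j}^{\,p_*}\Big)^{1/p_*}\Big\}.$$

**Theorem 4.1.** *Let $K=-K$ be a convex class. Then $R_n(K)\le C_pS_n(K)$, where $C_p$ depends only on $p$. If $K$ has polynomial entropy, then for $n\ge2$,*
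$$\tfrac1{32}\sup_k\varepsilon_k\le R_n(K)\le C(\ln n)^{1/p_*}\sup_k\varepsilon_k .$$

For such a class, only balls centred at 0 matter. Indeed, $(K\cap B(g,\delta))-g\subset2(K\cap B(0,\delta))$ for $g\in K$, so
$$e_k\big(K\cap B(0,\sqrt{k/n})\big)\le\varepsilon_k\le2e_k\big(K\cap B(0,\sqrt{k/n})\big).\tag{9}$$

### 4.1 Proof of Theorem 4.1

**Lemma 4.1.** *Let $U$ be a centred, 1-subgaussian random vector taking finitely many values in $K$. Then $\mathbb E\|U\|_p\le C_pS_n(K)$.*

*Proof of Lemma 4.1.* Fix $J$. We construct variables $Z_j$ with $H(Z_j)\le2^{j+1}$, and we put $U_j=\mathbb E[U\mid Z_j]\in K$. As in the initial step of Section 3.1.1, we can choose $Z_J$ so that $\|U-U_J\|_p\le e_{2^J}(K)$.

Suppose that $Z_{j+1}$ is constructed, and put $k=2^j$. Lemma 2.2 gives $\mathbb E|U_{j+1}|^2\le2H(Z_{j+1})\le8k$. The integer $\ell=\max\big(1,\lceil|U_{j+1}|/(3\sqrt k)\rceil\big)$ therefore satisfies $\mathbb E\ell^2\le4$, and
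$$U_{j+1}/(3\ell)\in K\cap B(0,\sqrt{k/n}).$$
Partition the values of this last vector into at most $2^{k-1}$ cells of diameter at most $\varepsilon_k$. If $j\ge1$, let $Z_j$ record $\ell$ and the cell, so that $H(Z_j)\le(k+1)\ln2\le2k$. If $j=0$, let $Z_0$ be constant, so that $U_0=0$. In both cases,
$$\|U_{j+1}-U_j\|_p\le3\ell\varepsilon_{2^j}.$$

Each $Z_j$ is a function of $Z_{j+1}$, so $U_0,\dots,U_J$ is a martingale. Consequently
$$\mathbb E\|U_J\|_p^{p_*}\le T_p\sum_{j<J}\mathbb E\|U_{j+1}-U_j\|_p^{p_*}\le6^{p_*}T_p\sum_{j<J}\varepsilon_{2^j}^{\,p_*}.$$
The first inequality holds with $T_p=2$ for $p\le2$ (von Bahr and Esseen (1965), applied pointwise), with $T_p=p-1$ for $2<p<\infty$ (Pinelis (1994)), and with $T_\infty=1$. □

Now take a finitely supported prior, and write the sufficient statistic as $F+\xi=F'+\xi'$. Both $\xi$ and $\xi'$ are standard Gaussian. The vector
$$U=\frac{F-F'}2=\frac{\xi'-\xi}2$$
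is centred and belongs to $K$. It is 1-subgaussian by the Cauchy–Schwarz inequality. Lemmas 2.1 and 4.1 give $R_n(K)\le C_pS_n(K)$. The second assertion follows by choosing $J=O(\ln n)$ as before. □

### 4.2 Remarks and examples

The next result, proved in the Appendix, shows that neither bound can be improved in terms of the numbers $\varepsilon_k$.

**Proposition 4.1.** *For all $p$, $n$ and $J$, there are a variance function and symmetric convex classes $K^-\subset K^+$ such that*
$$c\le\varepsilon_{2^j}(K^\pm,n)\le C\quad(0\le j<J),\qquad e_{2^J}(K^\pm)\le C,$$
*while $R_n(K^-)\le2$ and $R_n(K^+)\ge cJ^{1/p_*}$. The constants are absolute.*

**Example 4.1 (Usual Besov balls).** Let $K\subset\mathbb H$ be a ball of the Besov space $B_{s,\pi,r}$, with $\pi,r\ge1$ and $s>(1/\pi-1/p)_+$. Assume only that $v\in\mathbb L^a$ for some $a\ge2$.

Hölder's inequality gives $\|f\|_u\le\|v\|_a\|f\|_{\mathbb H}$, where $1/u=1/2+1/a$. Applied to the finite differences of $f$, it also shows that for $0\le\theta<1$, the set $K\cap B(0,\delta)$ lies in a ball of radius $C\delta^\theta$ of $B_{s(1-\theta),\pi_\theta,\infty}$, where $1/\pi_\theta=(1-\theta)/\pi+\theta/u$.

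Call $\theta$ *admissible* if $s(1-\theta)>1/\pi_\theta-1/p$. The unit ball of the last space then has entropy numbers $O(k^{-s(1-\theta)})$ in $\mathbb L^p$ (Edmunds and Triebel (1996), Section 3.3). By (9),
$$\varepsilon_k\le C\,n^{-\theta/2}\,k^{\theta/2-s(1-\theta)} .$$
There are two cases.

- If $2s/(1+2s)$ is admissible, use a slightly larger $\theta$ for $k\le n^{1/(1+2s)}$, and $\theta=0$ for larger $k$. Both parts of the dyadic sum are geometric, and $R_n(K)\le Cn^{-s/(1+2s)}$ with no logarithm.
- Otherwise, every admissible $\theta$ gives a negative power of $k$, and $R_n(K)\le C_\theta n^{-\theta/2}$.

For $v(t)=t^{-\sigma/2}$ with $0<\sigma<1$, let $a$ increase to $2/\sigma$. We obtain $R_n(K)\le n^{-\tilde\alpha+o(1)}$, where
$$\tilde\alpha=\min\Big(\frac s{1+2s},\ \frac{s+1/p-1/\pi}{2s+1+\sigma-2/\pi}\Big).$$
This is the exponent of the lower bound in Theorem 3.5 of Chesneau (2005), whose upper bound does not match it when $\pi>p$.

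## 5 Thresholding-type procedure and maxisets

Fix $1\le q<\infty$. Following Kerkyacharian and Picard (2000), the maxiset of a procedure $\hat f=(\hat f_n)$ at rate $r$ is
$$MS(\hat f,r)=\Big\{f\in\mathbb H\cap\mathbb L^p:\ \sup_n\ r(n)^{-q}\,\mathbb E_f\|\hat f_n-f\|_p^q<\infty\Big\}.$$
A *function space* is a Banach space $\mathcal X\ne\{0\}$ whose unit ball $K$ is compact in $\mathbb L^p$ and bounded in $\mathbb H$.

### 5.1 A substitute for the warped basis

Soft thresholding selects the smallest function whose coefficients are within the thresholds of the observed ones. For a redundant system, this principle leads to the estimators of Nemirovski (1985) and to the polyhedral estimates of Juditsky and Nemirovski (2020). We show that a suitable system always exists.

**Theorem 5.1.** *Let $\mathcal X$ be a function space and let $t_i=\sqrt{\ln(i+1)/n}$. There are $\psi_1,\psi_2,\dots$ in the unit ball of a finite-dimensional subspace of $\mathbb H$ such that*
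$$\|u\|_p\le C_pS_n(K)\max\Big(\|u\|_{\mathcal X},\ \sup_i\frac{|\langle\psi_i,u\rangle|}{t_i}\Big),\qquad u\in\mathcal X.\tag{10}$$
*If $\tilde f_n$ minimizes, to within 1, the criterion*
$$g\mapsto\|g\|_{\mathcal X}+\sup_i\frac{|Y(\psi_i)-\langle\psi_i,g\rangle|}{t_i},$$
*then $(\mathbb E_f\|\tilde f_n-f\|_p^q)^{1/q}\le C_{p,q}(1+\|f\|_{\mathcal X})\,S_n(K)$ for all $f\in\mathcal X$.*

*Proof of Theorem 5.1.* With the constant of Lemma 4.1, let
$$A=\{u\in K:\ \|u\|_p\ge2C_pS_n(K)\}.$$
This set is compact in $\mathbb L^p$, and we may assume it is not empty. Since $K$ is bounded in $\mathbb H$, convergence in $\mathbb L^p$ within $K$ implies weak convergence in $\mathbb H$. Hence the functions $T_\lambda(u)=e^{-|\lambda|^2/2}\cosh\big((\lambda,u)\big)$, $\lambda\in\mathbb H$, are continuous on $A$.

We claim that some finite convex combination $T$ of the $T_\lambda$ exceeds 1 everywhere on $A$. If not, the Hahn–Banach theorem in $C(A)$ gives a probability measure $\mu$ on $A$ with $\int T_\lambda\,d\mu\le1$ for all $\lambda$. A draw from $\mu$, multiplied by an independent random sign, is then centred and 1-subgaussian. Its conditional expectation given a fine finite Borel partition of $K$ keeps these properties, lies in $K$, and is arbitrarily close to it in $\mathbb L^p$. This contradicts Lemma 4.1.

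Let $V$ be the span of the vectors $\lambda$ occurring in $T$, and let $\xi$ be standard Gaussian in $V$. The function $T$ is even and convex, with $T(0)<1$ and $\mathbb ET(\xi)=1$. Let $N$ be the gauge of $\{x\in V:T(x)\le1\}$. Convexity gives
$$N(x)\le1+\frac{T(x)-T(0)}{1-T(0)},$$
so $\mathbb EN(\xi)\le2$. If $P$ is the orthogonal projection on $V$, then $N(Pu)>1$ on $A$. By homogeneity,
$$\|u\|_p\le2C_pS_n(K)\max\big(\|u\|_{\mathcal X},N(Pu)\big),\qquad u\in\mathcal X .$$

We now use the convex hull theorem of Talagrand (1987). It states that for every seminorm $N$ on a Euclidean space, there are vectors $\phi_i$ with $|\phi_i|\le1$ such that
$$N(x)\le C\,\mathbb EN(\xi)\,\sup_{i\ge1}\frac{|(\phi_i,x)|}{\sqrt{\ln(i+1)}},$$
with $C$ absolute. Taking $\psi_i=\sqrt n\,\phi_i$ proves (10).

The criterion depends on $g$ only through $(\|g\|_{\mathcal X},Pg)$, so $\tilde f_n$ can be chosen measurably in a countable set. Put $\zeta=\sup_i|Y(\psi_i)-\langle\psi_i,f\rangle|/t_i$. A union bound gives $\mathbb E\zeta^q\le C_q$. The criterion at $\tilde f_n$ is at most $\|f\|_{\mathcal X}+\zeta+1$. Hence, for $u=\tilde f_n-f$, the maximum in (10) is at most $2\|f\|_{\mathcal X}+2\zeta+1$. □

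### 5.2 The function spaces contained in a maxiset

**Theorem 5.2.** *Let $\mathcal X$ be a function space whose unit ball $K$ has polynomial entropy, and let $0<\alpha\le1/2$. Consider the condition*
$$e_k\big(K\cap B(0,\delta)\big)\le C\,\delta^{2\alpha}k^{-\alpha}\qquad\text{for all }\delta>0,\ k\ge1.\tag{11}$$

1. *If $\mathcal X\subset MS(\hat f,n^{-\alpha})$ for some procedure $\hat f$, then (11) holds.*
2. *If (11) holds, then $\mathcal X\subset MS\big(\tilde f,\ n^{-\alpha}(\ln(n+1))^{1/p_*}\big)$.*

*Proof of Theorem 5.2.* Under (11), inequality (9) gives $\varepsilon_k\le Cn^{-\alpha}$. Choosing $J=O(\ln(n+1))$ in $S_n(K)$, we obtain the second point from Theorem 5.1.

For the first point, note that $f\mapsto\mathbb P_f$ is continuous in total variation on $\mathcal X$. The risk for a truncated loss is therefore continuous, and the risk itself is lower semicontinuous. So the sets
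$$\{f\in\mathcal X:\ \sup_nn^{\alpha q}\,\mathbb E_f\|\hat f_n-f\|_p^q\le m\},\qquad m=1,2,\dots,$$
are closed, and they cover $\mathcal X$. By Baire's theorem, one of them contains a ball $f_0+\eta K$ with $0<\eta\le1$.

The lower bound of Theorem 3.1, applied to this ball, gives $\eta\,e_k(K\cap B(0,\sqrt{k/n}))\le Cn^{-\alpha}$ for all $k$ and $n$. If $\delta^2\le k$, take $n=\lfloor k/\delta^2\rfloor$ to obtain (11). If $\delta^2>k$, then (11) follows from the boundedness of $K$. □

With $\alpha=s/(1+2s)$, condition (11) answers Question 3.2 of Chesneau (2005) among all these function spaces, for every $v$ and up to a logarithmic factor.

### 5.3 Combining procedures

A procedure *attains* the rate $r$ on $K$ if $\sup_{f\in K}\mathbb E_f\|\hat f_n-f\|_p^q\le Cr(n)^q$ for all $n$. For classes $K_i$ and $K_j$, put
$$\omega_{ij}(\delta)=\sup\{\|f-g\|_p:\ f\in K_i,\ g\in K_j,\ \|f-g\|_{\mathbb H}\le\delta\}.$$
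Cai and Low (2005) used such a modulus for linear functionals. The next theorem extends their criterion to $\mathbb L^p$ risk. Its proof combines a constrained risk inequality in the manner of Brown and Low (1996), the selection rule of Birgé (2006), and tests between convex sets, which Juditsky and Nemirovski (2022) used for aggregation.

**Theorem 5.3.** *Let $K_1,K_2,\dots$ be finitely or countably many convex classes containing 0, and let $0<r_1(n)\le r_2(n)\le\cdots$. Put $L_{ij}=1+\ln(r_j/r_i)$. A single procedure attains $r_i$ on $K_i$ for every $i$ if and only if there are constants $C_i$, $C_{ij}$ such that, for all $n$,*
$$R_n(K_i)\le C_ir_i\quad\text{for all }i,\qquad\omega_{ij}\big(\sqrt{L_{ij}/n}\big)\le C_{ij}r_j\quad\text{for all }i<j.\tag{12}$$

*Proof of Theorem 5.3. Necessity.* The first condition is clear. Fix $i<j$, and suppose that the expected errors on $K_i$ and $K_j$ are at most $Cr_i$ and $Cr_j$. Let $f\in K_i$ and $g\in K_j$ satisfy $|f-g|^2\le L_{ij}$ and $\Delta=\|f-g\|_p\ge4Cr_j$.

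By Markov's inequality, the event $\{\|\hat f_n-f\|_p\ge\Delta/2\}$ has probability at most $2Cr_i/\Delta$ under $\mathbb P_f$ and at least $1/2$ under $\mathbb P_g$. The data processing inequality gives
$$\tfrac12\ln\frac{\Delta}{2Cr_i}-\ln2\le\tfrac12L_{ij},$$
that is, $\Delta\le8eCr_j$.

*Sufficiency.* Split $Y$ into two copies. From the first, Lemma 2.1 provides estimators $g_i$, $i\le n$, attaining $r_i$ on $K_i$. After rounding to a finite $r_i$-net of $K_i$, each $g_i$ takes finitely many values.

Choose $a_{ij}\ge\sqrt{32q}$ such that $(6C_{ij}x)^qe^{-x^2/32}\le2^{-j}$ for all $x\ge a_{ij}$. For each pair $i<j\le n$, put $\Delta=\|g_i-g_j\|_p$ and $x=\Delta/(6C_{ij}r_j)$. If $x\le a_{ij}$, declare that $i$ beats $j$. Otherwise consider the convex sets
$$A_l=\{f\in K_l:\ \|f-g_l\|_p\le\Delta/3\},\qquad l=i,j.$$
If only one is nonempty, its index wins. If both are empty, $i$ wins.

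If both are nonempty, their $\mathbb L^p$ distance is at least $2xC_{ij}r_j$. Since the classes are convex and contain 0, we have $\omega_{ij}(x\delta)\le x\,\omega_{ij}(\delta)$. By (12), the two sets are therefore at distance at least $x\sqrt{L_{ij}/n}$ in $\mathbb H$. A separating hyperplane gives a test, based on the second copy, whose error probabilities are at most $e^{-x^2L_{ij}/16}$. This test names the winner. By the choice of $a_{ij}$,
$$\Delta^qe^{-x^2L_{ij}/16}\le(6C_{ij}x)^qe^{-x^2/32}\,r_j^qe^{-qL_{ij}}\le2^{-j}r_i^q.\tag{13}$$

Let $D_i$ be the largest value of $\|g_i-g_j\|_p$ over the indices $j$ which beat $i$, with $D_i=0$ if there is none. Select an index $\hat\imath$ minimizing $D_i$. For $i\ne\hat\imath$, one of the two indices beats the other, so $\|g_{\hat\imath}-g_i\|_p\le D_i$.

Let $f\in K_i$ with $i\le n$. If $j$ beats $i$, then at least one of the following holds:

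- $j<i$ and $\Delta\le6a_{ji}C_{ji}r_i$;
- $f\notin A_i$, so that $\Delta<3\|g_i-f\|_p$;
- $f\in A_i$ and the test errs.

By (13), the third case contributes at most $2r_i^q$ to $\mathbb E_fD_i^q$. Hence $\mathbb E_fD_i^q\le Cr_i^q$, with $C$ depending on $i$. The finitely many values $n<i$ affect only the constant, so $g_{\hat\imath}$ attains $r_i$ on $K_i$. □

**Example 5.1.** Let $p<\infty$ and $v(t)=t^{-\sigma/2}$, with $\sigma>(1+2s)/(sp)$. Let $K_1$ and $K_2$ consist of the functions of a Hölder ball of order $s$ which are respectively even and odd about $1/2$. On each class, the rate $n^{-s/(1+2s)}$ is attained from the data on $[1/2,1]$.

A bump of width $h$ and height $ch^s$ next to the origin belongs to $K_1-K_2$. Taking $h=n^{-1/(2s+1+\sigma)}$ gives
$$\omega_{12}(n^{-1/2})\ge c\,n^{-(s+1/p)/(2s+1+\sigma)},$$
which is of larger order than $n^{-s/(1+2s)}$. So no procedure attains this rate on both classes.

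## 6 Extension of the results to other statistical models

### 6.1 Gaussian linear models and arbitrary norms

Suppose that we observe $Af$ in white noise of level $n^{-1/2}$, where $A$ is any linear map into a separable Hilbert space. Let the loss be any seminorm for which the convex set $K$ is totally bounded.

Put $|f|=\sqrt n\|Af\|$, and replace $F$ by $\sqrt n\,AF$ in the observations. The proofs of Theorem 3.1, and of Theorem 4.1 with $p_*=1$, then apply unchanged. This covers fixed design regression, linear inverse problems and the two operator models in Section 6 of Chesneau (2005).

If the seminorm is the absolute value of a linear functional, then $\varepsilon_k\le\sqrt k\,2^{1-k}\varepsilon_1$. Thus (2) becomes $R_n(K)\asymp\varepsilon_1$, which is the theorem of Donoho and Liu up to constants. Convexity cannot be dropped even in this case (Cai and Low (2004)).

### 6.2 Density estimation

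Let $Y_1,\dots,Y_n$ be independent with density $f\in K$. Here $K$ is a convex set of densities with respect to a $\sigma$-finite measure, and the loss is any seminorm for which $K$ is totally bounded. Define $\varepsilon_k$ with balls of radius $\sqrt{k/n}$ for the distance $h(f,g)=\|\sqrt f-\sqrt g\|_2$.

**Theorem 6.1.** *For all $J\ge1$,*
$$R_n(K)\le2e_{2^J}(K)+256\Big(\sum_{j<J}\varepsilon_{2^j}^{1/2}\Big)^2 .$$
*If there are a density $f_0$ and a constant $L$ such that $f\le Lf_0$ for all $f\in K$, then $R_n(K)\ge c\sup_k\varepsilon_k/\ln(2Ln)$, with $c$ absolute.*

*Proof of Theorem 6.1.* We follow Section 3.1.1 with $M=n$. The proof of Lemma 2.1(1) holds in any dominated model.

The density of $Y_{i+1}$ given $Y^i$ is $g_i$. Let $Q_i$ be its density given $(Z,Y^i)$. Since $h^2$ is jointly convex and is bounded by the Kullback divergence,
$$\mathbb Eh^2(Q_i,g_i)\le I(Z;Y_{i+1}\mid Y^i),\qquad\mathbb Eh^2\big(Q_i,\mathbb E[F\mid Z,Y^i]\big)\le I(Z;Y_{i+1}\mid F,Y^i).$$
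Hence $\sum_{i<n}\mathbb Eh^2(\mathbb E[F\mid Z,Y^i],g_i)\le4H(Z)$, which replaces Lemma 3.1. Inequality (6) becomes
$$n\,\mathbb Eh^2(X,g)+n\,\mathbb Eh^2(X',g)\le64k/\tau_j .$$

Take $\Lambda=64/\tau_j$ and $\ell=\max\big(1,\lceil nh^2(X,g)/(\Lambda k)\rceil\big)$. Then $\mathbb E\ell\le2$, and convexity gives $h^2(\tilde X,g)\le h^2(X,g)/(\Lambda\ell)\le k/n$. So (8) holds with this $\Lambda$. Choosing $\tau_j$ proportional to $\varepsilon_{2^j}^{1/2}$ proves the upper bound.

For the lower bound, we follow Section 3.1.2 with $f_i=g+t(u_i-g)$, $0<t\le1$, and with the reference density $Q=(1-t/n)g+(t/n)f_0$. Then $h^2(f_i,Q)\le6tk/n$ and $f_i\le(Ln/t)Q$.

The Kullback divergence of $f$ from $Q$ is at most $(2+\ln\|f/Q\|_\infty)\,h^2(f,Q)$ (Birgé and Massart (1998)). The divergence between the product laws is therefore at most $6tk\,(2+\ln(Ln/t))$. This is at most $k/8$ for $t=c/\ln(2Ln)$ with $c$ small enough. We conclude that $R_n(K)\ge t\varepsilon_k/16$. □

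## 7 Appendix

*Proof of Lemma 2.1.* (1) Let $b$ be the supremum over priors, and let $A$ be a finite $\eta$-net of $K$. The randomized rules with values in $A$ form a convex, weak-\* compact subset of $\mathbb L^\infty(\mathbb P_0)^A$. On this set, the risk at each $f$ is affine and continuous.

For every finitely supported prior, rounding $F'$ to $A$ gives a Bayes risk at most $b+\eta$. By the minimax theorem, every finite subset of $K$ admits a rule with risk at most $b+\eta$ on that subset. By compactness, one rule achieves this on all of $K$. Let $\eta\to0$.

(2) Fix $g\in K$. An affine transformation turns an observation of $f$ at level $n/m$ into an observation of $g+(f-g)/\sqrt m\in K$ at level $n$. Estimate this function and invert the transformation.

(3) Split $Y$ into $m=2l+1$ copies, where $l=\lceil q\rceil$. By (2), we obtain $m$ independent estimators with risk at most $\rho=2\sqrt mR_n(K)$. Keep the one which is the centre of the smallest ball containing $l+1$ of them.

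If $l+1$ estimators lie within $t$ of $f$, this ball has radius at most $2t$ and contains one of them. The error is then at most $3t$. So the error exceeds $3t$ with probability at most $2^m(\rho/t)^{l+1}$. Integrating in $t$ gives the claim. □

*Proof of Lemma 2.2.* (1) Condition on $G$. Let $m_z$ be the change in the mean of $X$ caused by conditioning on $Z=z$. Let $\kappa_z$ be the Kullback divergence of the new law of $X$ from the old one. The Donsker–Varadhan inequality gives $(\lambda,m_z)\le\kappa_z+\sigma^2|\lambda|^2/2$. Take $\lambda=m_z/\sigma^2$ and average over $Z$ and $G$.

(2) Gibbs' inequality, with the weights $2^{-l}$, $l\ge1$, gives $H(\ell)\le(\ln2)\,\mathbb E\ell$. □

*Proof of Proposition 4.1.* Let $V=\bigoplus_{0\le i<J}\mathbb R^{2^i}$, with its Euclidean norm $|\cdot|$. For $x=(x_i)_{i<J}$, put
$$\|x\|=\Big(\sum_{i<J}\big(2^{-i/2}|x_i|\big)^{p_*}\Big)^{1/p_*}.$$

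*Realization in model (1).* There is a linear isometry $S$ from $(V,\|\cdot\|)$ into $\mathbb L^p([0,\frac12])$ whose range lies in $\mathbb L^2$. For $p\le2$, use independent Gaussian variables on a separate subinterval for each block. For $2<p<\infty$, use independent Gaussian variables on a single interval. For $p=\infty$, every finite-dimensional normed space embeds isometrically.

Let $\Phi$ be an isometry from $(V,|\cdot|)$ into $\mathbb L^2((\frac12,1])$ whose range consists of bounded functions. For small $\eta>0$, with $S^*$ the $\mathbb L^2$ adjoint, define
$$f_x=Sx,\quad v=\sqrt n/\eta\ \text{ on }[0,\tfrac12];\qquad f_x=\eta\,\Phi(\mathrm{Id}-\eta^2S^*S)^{1/2}x,\quad v=\eta\sqrt n\ \text{ on }(\tfrac12,1].$$
Then $\sqrt n\|f_x\|_{\mathbb H}=|x|$, and $\|x\|\le\|f_x\|_p\le2\|x\|$ for $\eta$ small enough. We may therefore work in $V$ with the observation $x+\xi$. Put
$$K^+=\Big\{\max_i2^{-i/2}|x_i|\le1\Big\},\qquad K^-=\Big\{\sum_i2^{-i/2}|x_i|\le1\Big\}.$$

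*Entropy numbers.* For $j<J$, the set $K^-\cap\{|x|\le2^{j/2}\}$ contains the $\|\cdot\|$-unit ball of block $j$, which has dimension $2^j$. A volume comparison gives $\varepsilon_{2^j}(K^-,n)\ge1/2$.

Now let $j\le J$, and let $x\in K^+$ satisfy $|x|\le2^{j/2}$. The blocks $i>j-5$ contribute at most $\sum_{i>j-5}2^{(j-i)/2}\le C$ to $\|x\|$. For $i\le j-5$, the $\|\cdot\|$-unit ball of block $i$ has a $2^{i-j}$-net with at most $2^{2^i(j-i+2)}$ points. The product of these nets has precision at most 1 and at most $2^{2^{j-1}}$ points.

By (9), it follows that $\varepsilon_{2^j}(K^+,n)\le C$. Since $|x|\le2^{J/2}$ on $K^+$, the case $j=J$ gives $e_{2^J}(K^+)\le C$.

*Risks.* The zero estimator gives $R_n(K^-)\le2$. The class $K^+$ contains all vectors with coordinates $\pm1$. Under the uniform prior on these vectors, every estimator has mean absolute error at least $c$ in each coordinate. Since
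$$\|x\|\ge J^{1/p_*-1}\sum_{i<J}2^{-i}\|x_i\|_{\ell^1},$$
we obtain $R_n(K^+)\ge cJ^{1/p_*}$. □

## References

- Antoniadis, A., Pensky, M. and Sapatinas, T. (2014). *Nonparametric regression estimation based on spatially inhomogeneous data: minimax global convergence rates and adaptivity.* ESAIM Probab. Stat. 18.
- Asadi, A., Abbe, E. and Verdú, S. (2018). *Chaining mutual information and tightening generalization bounds.* Adv. Neural Inf. Process. Syst. 31.
- von Bahr, B. and Esseen, C.-G. (1965). *Inequalities for the rth absolute moment of a sum of random variables, 1 ≤ r ≤ 2.* Ann. Math. Statist. 36.
- Birgé, L. (1983). *Approximation dans les espaces métriques et théorie de l'estimation.* Z. Wahrsch. Verw. Gebiete 65.
- Birgé, L. (2006). *Model selection via testing: an alternative to (penalized) maximum likelihood estimators.* Ann. Inst. H. Poincaré Probab. Statist. 42.
- Birgé, L. and Massart, P. (1998). *Minimum contrast estimators on sieves: exponential bounds and rates of convergence.* Bernoulli 4.
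- Brown, L.D. and Low, M.G. (1996). *A constrained risk inequality with applications to nonparametric functional estimation.* Ann. Statist. 24.
- Cai, T.T. and Low, M.G. (2004). *Minimax estimation of linear functionals over nonconvex parameter spaces.* Ann. Statist. 32.
- Cai, T.T. and Low, M.G. (2005). *On adaptive estimation of linear functionals.* Ann. Statist. 33.
- Chesneau, C. (2005). *A maxiset approach of a Gaussian noise model.* Preprint hal-00004331v5.
- Donoho, D.L. (1994). *Statistical estimation and optimal recovery.* Ann. Statist. 22.
- Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). *Wavelet shrinkage: asymptopia?* J. Roy. Statist. Soc. B 57.
- Donoho, D.L. and Liu, R.C. (1991). *Geometrizing rates of convergence, II and III.* Ann. Statist. 19.
- Edmunds, D.E. and Triebel, H. (1996). *Function Spaces, Entropy Numbers, Differential Operators.* Cambridge University Press.
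- Gaïffas, S. (2009). *Uniform estimation of a signal based on inhomogeneous data.* Statist. Sinica 19.
- Juditsky, A. and Nemirovski, A. (2020). *On polyhedral estimation of signals via indirect observations.* Electron. J. Stat. 14.
- Juditsky, A. and Nemirovski, A. (2022). *Aggregating estimates by convex optimization.* Math. Stat. Learn. 5.
- Kerkyacharian, G. and Picard, D. (2000). *Thresholding algorithms, maxisets and well-concentrated bases.* Test 9.
- Kerkyacharian, G. and Picard, D. (2004). *Regression in random design and warped wavelets.* Bernoulli 10.
- Le Cam, L. (1973). *Convergence of estimates under dimensionality restrictions.* Ann. Statist. 1.
- Ma, Z. and Wu, Y. (2015). *Volume ratio, sparsity, and minimaxity under unitarily invariant norms.* IEEE Trans. Inform. Theory 61.
- Montanari, A. (2008). *Estimating random variables from random sparse observations.* Eur. Trans. Telecommun. 19.
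- Nemirovski, A. (1985). *Nonparametric estimation of smooth regression functions.* Soviet J. Comput. Systems Sci. 23.
- Neykov, M. (2023). *On the minimax rate of the Gaussian sequence model under bounded convex constraints.* IEEE Trans. Inform. Theory 69.
- Pinelis, I. (1994). *Optimum bounds for the distributions of martingales in Banach spaces.* Ann. Probab. 22.
- Russo, D. and Zou, J. (2016). *Controlling bias in adaptive data analysis using information theory.* Proc. AISTATS.
- Talagrand, M. (1987). *Regularity of Gaussian processes.* Acta Math. 159.
- Yang, Y. and Barron, A. (1999). *Information-theoretic determination of minimax rates of convergence.* Ann. Statist. 27.
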